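\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\title{\bf A Short Proof of the Error Bound for Two-Step Estimation of the Genetic-Imaging-Clinical Pathway}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies of Alzheimer's disease relate brain images to cognitive scores while adjusting for millions of genetic variants. Yu, Wang, Kong and Zhu do this by screening the variants and then fitting a regression with Lasso and nuclear norm penalties. We give a short, self-contained proof of their error bound for this estimator, together with their screening theorems. The main observation is that their signal strength assumption already limits the number of pixels. Under the curvature condition that their proof invokes, one scalar tail bound then suffices and no random matrix estimate is needed. One further short lemma covers a weaker, cone-restricted condition. The error bound and the sure screening theorem are false exactly as printed, as we show by example. We prove their conclusions under hypotheses no stronger than those used in the original proofs.
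\end{abstract}

\section{Introduction}

Loss of hippocampal tissue is among the earliest signs of Alzheimer's disease that can be seen on a brain image. Its association with cognitive decline is hard to quantify, because the image is a large matrix and genetic variants may affect both the image and the outcome. \citet{yu} study this problem with $566$ subjects, images of size $100\times150$, and more than six million variants. They first retain the variants that are marginally associated with either the outcome or the image. They then fit a penalized regression on the image and the retained variants.

Our aim is to simplify the theory of this procedure. Its main result is a nonasymptotic bound on the estimation error, Theorem 4 in the supplement of \citet{yu}, which is preceded by three theorems on screening. The original screening proofs expand each marginal statistic and apply Bernstein's inequality term by term. The original proof of the error bound draws on two lemmas of \citet{nrwy}, Anderson's comparison inequality, a chi-squared tail bound, and a bound for the norm of a Gaussian matrix.

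We use none of these results. First, the two screens are written as one threshold on one score, so that all three screening theorems follow from a single deviation bound. Second, we observe that the signal strength assumption forces the number of pixels to be of smaller order than the number of covariates allowed through the screen. The noise can therefore be bounded entry by entry, and the error bound follows from the Cauchy--Schwarz inequality. This avoids the two main steps of the usual analysis of nuclear norm penalties, which are an operator norm bound for the noise and a proof that the error lies in a cone. We also supply those steps, in a few lines, for the case where curvature is assumed only on a cone.

The printed statements need correction, because their proofs use conditions that are not among the printed assumptions. The most important are a restriction on the correlation of precision variables with the image, curvature of the loss on a larger set than the one stated, and independence of the two model errors. We show that none of the three can simply be omitted. For sure screening we identify a condition that is both necessary and sufficient.

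Several ingredients are known. Marginal screening is due to \citet{fanlv}, and its operator norm version to \citet{kong}, the closest predecessor of \citet{yu}. Counting the screened variables through a nonrandom superset follows \citet{fansong} and \citet{yu}. The basic inequality and the cone are standard \citep{brt,nw,nrwy}, and the low-rank splitting comes from \citet{rfp}. Lemma \ref{lem1} is the usual Chernoff argument. Lemma \ref{lem2} specializes the Gaussian perturbation method of \citet[Section 4.1]{cg}; see also \citet{zh} and \citet{lpc}. For the same two penalties in fixed dimension, \citet{lzz} obtain consistency and a limiting distribution. To our knowledge, the use of the pixel bound, the exact screening condition and the counterexamples are new.

Section \ref{method} recalls the procedure. We state the theorems in Section \ref{theory} and list their assumptions in Section \ref{assume}. Two lemmas in Section \ref{lemmas} prepare the proofs in Section \ref{proofs}. Section \ref{examples} gives the counterexamples, and Section \ref{discuss} concludes.

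\section{Methodology}\label{method}

\subsection{Basic set-up}

The data are $n$ independent copies $(X_i,Z_i,Y_i)$ of a triple $(X,Z,Y)\in\mathbb{R}^s\times\mathbb{R}^{p\times q}\times\mathbb{R}$, with
\begin{equation}\label{model}
Y_i=X_i^{\T}\beta+\langle Z_i,B\rangle+\epsilon_i,\qquad Z_i=\sum_{l=1}^sX_{il}C_l+E_i .
\end{equation}
Put $\M_1=\{l:\beta_l\ne0\}$, $\M_2=\{l:C_l\ne0\}$, $s_k=|\M_k|$ and $r=\mathrm{rank}(B)$. The set $\mathcal{P}=\M_1\setminus\M_2$ indexes the precision variables. Dimensions and parameters may depend on $n$, but constants do not.

\subsection{Joint screening}

The marginal statistics are $\widehat\beta_l^M=n^{-1}\sum_iX_{il}Y_i$ and $\widehat C_l^M=n^{-1}\sum_iX_{il}Z_i$, with expectations $\beta_l^M$ and $C_l^M$. Fix $0<\alpha<1$ and let $\gamma_n=\alpha D_1n^{-\kappa}$, where $D_1$ and $\kappa$ are the constants in Assumption (A1) below. \citet{yu} keep covariate $l$ if $|\widehat\beta_l^M|\ge\gamma_n$ or $\|\widehat C_l^M\|_{op}\ge(pq)^{1/2}\gamma_n$. Their screened set is thus
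\[
\Mh=\{l:\widehat\mu_l\ge\gamma_n\},\qquad
\widehat\mu_l=\max\bigl\{|\widehat\beta_l^M|,\ (pq)^{-1/2}\|\widehat C_l^M\|_{op}\bigr\}.
\]
We define $\mu_l$ in the same way from $\beta_l^M$ and $C_l^M$. Their blockwise set $\Mh^{block}$ is the union of $\Mh$ with two further sets, whose form will not matter.

\subsection{Second-step estimation}

We give pairs $\Delta=(\Delta_1,\Delta_2)\in\mathbb{R}^s\times\mathbb{R}^{p\times q}$ the entrywise inner product and its norm $\|\cdot\|_2$. Let $W_i=(X_i,Z_i)$, $\theta=(\beta,B)$, and
\[
Q(\Delta)=n^{-1}\sum_{i=1}^n\langle W_i,\Delta\rangle^2,\qquad
R(\Delta)=\lambda_1\|\Delta_1\|_1+\lambda_2\|\Delta_2\|_* ,
\]
where $\|\cdot\|_*$ is the nuclear norm. For an index set $\M$, let $\Theta(\M)$ consist of the pairs whose vector part vanishes outside $\M$. Let $\widehat\theta_{\M}$ be any minimizer of
\[
(2n)^{-1}\sum_{i=1}^n(Y_i-\langle W_i,\eta\rangle)^2+R(\eta),\qquad \eta\in\Theta(\M).
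\]
The two-step estimator is $\widehat\theta_{\Mh}$.

\section{Theoretical properties}\label{theory}

Our theorems are numbered as in \citet{yu}. Assumptions labelled (A) are theirs. Those labelled (B) are used in their proofs, in the same or a stronger form, without being listed. All are stated in Section \ref{assume}.

\subsection{Sure screening property}

\begin{thm}\label{thm1}
Assume (A0)--(A3), (A5) and (B1). Then $P(\M_1\subset\Mh)\to1$ for every $\alpha\in(0,1)$ if and only if (B2) holds.
\end{thm}

\begin{thm}\label{thm2}
Assume (A0)--(A5) and (B1). There is a nonrandom set $\M^0$ with $|\M^0|=O(n^{2\kappa+\tau})$ such that $P(\Mh\subset\M^0)=1-O(1/n)$.
\end{thm}

Corollary 1 of \citet{yu} concerns the size of a subset of $\Mh$, so it is contained in Theorem \ref{thm2}.

\begin{thm}\label{thm3}
Assume (A0)--(A3), (A5), (B1) and (B2). Then $P(\M_1\subset\Mh^{block})\to1$, whatever the block sizes and block thresholds.
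\end{thm}

\subsection{Theory for two-step estimator}

We first recall the printed theorem. It assumes (A0)--(A9), $2\kappa+\tau<1$, $\kappa<1/4$, and $\M_1\subset\Mh$ with $|\Mh|=O(n^{2\kappa+\tau})$. It takes
\begin{align}
\lambda_1&\ge2\sigma_0\bigl[2n^{-1}\{\log\log n+C_0(2\kappa+\tau)\log n\}\bigr]^{1/2},\label{lam1}\\
\lambda_2&\ge2bs_2\sigma_0\bigl[2n^{-1}(3\log s_2+\log\log n)\bigr]^{1/2}+4\sigma_\epsilon n^{-1/2}(p^{1/2}+q^{1/2}),\label{lam2}
\end{align}
which presupposes $s_2\ge1$. Its conclusion is that, for $\M=\Mh$ and conditionally on this set,
\begin{equation}\label{bound}
\|\widehat\theta_{\M}-\theta\|_2^2\le C_0\max\bigl\{C_1\lambda_1^2n^{2\kappa+\tau},\ \lambda_2^2r\bigr\}\,\iota^{-2}
\end{equation}
with probability at least $1-c_1/\log n-c_2/(s_2\log n)-c_3e^{-c_4(p+q)}-e^{-n}$. Here $\iota$ measures the curvature of $Q$. The printed definition of $\iota$ does not support \eqref{bound}, and we treat both natural corrections. The quantity $\iota_a(\M)$ is the curvature on $\Theta(\M)$, and $\iota_b(\M)$ is the curvature on a cone inside it; see \eqref{iota}.

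\begin{thm}[Error bound]\label{thm4}
Assume (A0)--(A5), (A7), (A8), (B1), (B3), $s_2\ge1$ and $2\kappa+\tau<1$. Let $\N$ be a nonrandom set with $|\N|\le C_1n^{2\kappa+\tau}$. There is a constant $C_0$ such that, with probability $1-o(1/\log n)$, the bound \eqref{bound} holds for all $\M$ with $\M_1\subset\M\subset\N$ and all $\lambda_1$ satisfying \eqref{lam1}, in both of the following cases:
\begin{enumerate}
\item[(a)] $\iota=\iota_a(\M)$ and $\lambda_2\ge0$;
\item[(b)] $\iota=\iota_b(\M)$ and $\lambda_2\ge4C_U\sigma_\epsilon n^{-1/2}(p^{1/2}+q^{1/2})$.
\end{enumerate}
Moreover, when $\Mh$ is computed from the same sample, the probability that $\M_1\subset\Mh$ and \eqref{bound} fails for $\M=\Mh$ is $o(1/\log n)$ in both cases, for suitable $C_0$ and $C_1$.
\end{thm}

Our probability is at least the printed one for every $n\ge3$, once $c_1$ is large enough. Case (a) includes every pair of tuning parameters allowed by \eqref{lam1} and \eqref{lam2}. So does case (b) when the noise scale $C_U$ in (A8) is at most one. The factor $C_U$ also arises in the original proof, at the Gaussian comparison step, but is then omitted.

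The original proof treats $\Mh$ as fixed, which corresponds to $\N=\M$. The last assertion of Theorem \ref{thm4} accounts for its dependence on the data. By Markov's inequality, it also implies that the conditional failure probability given $\Mh$ is at most $1/\log n$, outside a set of values of $\Mh$ whose probability tends to zero.

\section{Assumptions for main theorems}\label{assume}

The following are the assumptions of \citet{yu}, in our notation.

\begin{itemize}
\item[(A0)] The variables $X_i$, $E_i$ and $\epsilon_i$ are centered, and $X_i$ is independent of $(E_i,\epsilon_i)$. The variance of $\epsilon_i$ is a constant $\sigma_\epsilon^2>0$. The entries of $\Sigma_x=\mathrm{cov}(X_i)$ are bounded in absolute value by a constant $\sigma_x$.

\item[(A1)] For constants $D_1,b>0$ and $0<\kappa<1/2$,
\[
\min_{l\in\M_1}|(\Sigma_x\beta)_l|\ge D_1n^{-\kappa},\qquad
\min_{l\in\M_2}\|C_l^M\|_{op}\ge D_1(pq)^{1/2}n^{-\kappa}.
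\]
Each of $|\beta_l|$, $\|C_l\|_{op}$ and $|\langle C_l,B\rangle|$ is less than $b$, and hence so is each entry of $C_l$ in absolute value.

\item[(A2)] For constants $D_2,D_3>0$, we have $\E e^{D_2U^2}\le D_3$ whenever $U$ is one of $X_{il}$, $E_{i,jk}$ and $\langle E_i,B\rangle$. For a constant $\sigma_0$, the vector $\epsilon=(\epsilon_1,\ldots,\epsilon_n)^{\T}$ satisfies $P(|v^{\T}\epsilon|\ge t)\le2e^{-t^2/(2\sigma_0^2)}$ for all unit vectors $v$ and all $t>0$.

\item[(A3)] $\log s=O(n^\xi)$ for some $0<\xi<1-2\kappa$.

\item[(A4)] $\lambda_{\max}(\Sigma_x)=O(n^\tau)$ for some $\tau>0$.

\item[(A5)] $\log(pq)=o(n^{1-2\kappa})$.
\end{itemize}

Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the column and row spaces of $B$. We split $\Delta=\Delta'+\Delta''$, where $\Delta_1''$ is $\Delta_1$ with its coordinates in $\M_1$ set to zero, and $\Delta_2''=\Pi_1\Delta_2\Pi_2$.

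\begin{itemize}
\item[(A6)] For a constant $\iota>0$, we have $Q(\Delta)\ge\iota\|\Delta\|_2^2$ whenever both $\|\Delta_1''\|_1\le3\|\Delta_1'\|_1$ and $\|\Delta_2''\|_*\le3\|\Delta_2'\|_*$.

\item[(A7)] $\max(p,q)/\log n\to\infty$, and $\max(p,q)=o(n^{1-2\tau})$ with $\tau<1/2$.

\item[(A8)] The vector $\mathrm{vec}(E_i)$ is Gaussian, and the eigenvalues of its covariance matrix are at most a constant $C_U^2$.

\item[(A9)] $r<\min(p,q)$.
\end{itemize}

We never use (A9) or the second half of (A7). \citet{yu} also normalize $n^{-1}\sum_iX_{il}^2=1$, which we need only in Remark \ref{rem1}.

The original proof applies (A6) to a general $\Delta\in\Theta(\Mh)$, without checking either constraint. Example \ref{ex2} shows that this gap cannot be filled. We therefore define
\begin{equation}\label{iota}
\iota_a(\M)=\inf_{0\ne\Delta\in\Theta(\M)}\frac{Q(\Delta)}{\|\Delta\|_2^2},\qquad
\iota_b(\M)=\inf_{\substack{0\ne\Delta\in\Theta(\M)\\ R(\Delta'')\le3R(\Delta')}}\frac{Q(\Delta)}{\|\Delta\|_2^2}.
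\end{equation}
The first is what that proof uses as written. The second is what the method of \citet{nrwy}, on which it relies, requires for the penalty $R$. We read \eqref{bound} as vacuous when $\iota=0$. The remaining implicit conditions are these.

\begin{itemize}
\item[(B1)] $s_1+s_2=O(1)$.

\item[(B2)] $\liminf_{n\to\infty}n^\kappa\min_{l\in\mathcal{P}}\mu_l\ge D_1$, where an empty minimum is $+\infty$.

\item[(B3)] $\epsilon_i$ is independent of $E_i$.
\end{itemize}

The original screening proofs use (B1) when they absorb $s_1$ and $s_2$ into constants. They also assert that $\langle C_l^M,B\rangle=0$ for $l\in\mathcal{P}$, which can fail for correlated covariates. Since $\beta_l^M=(\Sigma_x\beta)_l+\langle C_l^M,B\rangle$, that assertion and (A1) imply (B2). The original proof of Theorem 4 uses (B3) when it conditions on $\epsilon$ and leaves the law of the $E_i$ unchanged. It also treats $\epsilon$ as Gaussian, which we do not need.

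\section{Auxiliary lemmas}\label{lemmas}

\begin{lem}\label{lem1}
Assume (A0)--(A2) and (B1). There is a constant $c>0$ with the following property. If each of $U_i$ and $V_i$ is $Y_i$, $\epsilon_i$ or a fixed coordinate of $W_i$, then
\[
P\Bigl\{\Bigl|n^{-1}\sum_{i=1}^nU_iV_i-\E(U_1V_1)\Bigr|>t\Bigr\}\le2e^{-cnt^2},\qquad 0<t\le1.
\]
Condition (B1) is not needed for products involving only $X_{il}$ and $\epsilon_i$.
\end{lem}

\begin{proof}
By (A2), a bound $\E e^{aU^2}\le K$ with constants $a,K>0$ holds for $X_{il}$, $E_{i,jk}$, $\langle E_i,B\rangle$ and, on integrating its tail, $\epsilon_i$. Convexity gives
\[
\max\bigl\{e^{a(U+V)^2/4},\ e^{a|UV|}\bigr\}\le\tfrac12\bigl(e^{aU^2}+e^{aV^2}\bigr).
\]
By \eqref{model}, (A1) and (B1), $Y_i$ and $Z_{i,jk}$ are sums of boundedly many bounded multiples of those variables. They therefore satisfy the same bound after $a$ is decreased. It follows that $T=U_1V_1$ satisfies $\E e^{a|T|}\le K$.

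Choose a constant $L\ge\max\{1/a,\E(T^2e^{a|T|/2})\}$. From $e^x\le1+x+x^2e^{|x|}$ we get $\E e^{hT}\le\exp(h\E T+Lh^2)$ for $|h|\le a/2$. Markov's inequality for $\exp(h\sum_iU_iV_i)$, with $h=\pm t/(2L)$, proves the claim with $c=1/(4L)$.
\end{proof}

The next lemma is used only for case (b) of Theorem \ref{thm4}. From now on, $w=p^{1/2}+q^{1/2}$ and $m=(pq)^{1/2}$.

\begin{lem}\label{lem2}
Suppose that a random $p\times q$ matrix $\Gamma$ satisfies $\E\exp(x^{\T}\Gamma y)\le\exp(\|x\|_2^2\|y\|_2^2/2)$ for all $x$ and $y$. Then $P(\|\Gamma\|_{op}\ge5w/3)\le e^{-m/6}$.
\end{lem}

\begin{proof}
Let $\E'$ average over independent standard normal vectors $g\in\mathbb{R}^p$ and $h\in\mathbb{R}^q$, with $\Gamma$ held fixed. Put
\[
f(x,y)=\frac{x^{\T}\Gamma y}{w}-\frac{\|x\|_2^2\|y\|_2^2}{2w^2},\qquad \Phi=\E'e^{f(g,h)}.
\]
The hypothesis gives $\E\Phi\le1$. Choose $u$ and $v$ with $\|u\|_2^2=\|v\|_2^2=m$ and $u^{\T}\Gamma v=m\|\Gamma\|_{op}$. Translating the Gaussian integral and applying Jensen's inequality, we obtain
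\begin{align*}
\log\Phi&=\log\E'\exp\{f(g+u,h+v)-u^{\T}g-v^{\T}h-m\}\\
&\ge\frac{m\|\Gamma\|_{op}}{w}-\frac{(m+p)(m+q)}{2w^2}-m
=m\Bigl(\frac{\|\Gamma\|_{op}}{w}-\frac32\Bigr),
\end{align*}
because $(m+p)(m+q)=mw^2$. Thus $\|\Gamma\|_{op}\ge5w/3$ implies $\Phi\ge e^{m/6}$, and Markov's inequality finishes the proof.
\end{proof}

\section{Proof of theorems}\label{proofs}

Throughout this section $n$ is sufficiently large.

\begin{proof}[Proof of Theorem \ref{thm1}]
Every $p\times q$ matrix $A$ satisfies $(pq)^{-1/2}\|A\|_{op}\le\max_{j,k}|A_{jk}|$. Hence, for each fixed $\delta>0$, Lemma \ref{lem1}, (A3) and (A5) give
\begin{equation}\label{dev}
P\Bigl(\max_l|\widehat\mu_l-\mu_l|>\delta n^{-\kappa}\Bigr)\le2s(pq+1)\exp(-c\delta^2n^{1-2\kappa})=O(1/n).
\end{equation}
Suppose that (B2) holds, and take $\delta=(1-\alpha)D_1/2$. Then $\mu_l\ge(D_1-\delta)n^{-\kappa}$ for all $l\in\M_1$, by (A1) if $l\in\M_2$ and by (B2) otherwise. So $\M_1\subset\Mh$ outside the event in \eqref{dev}.

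If (B2) fails, there is $\alpha'\in(0,1)$ such that, for infinitely many $n$, some $l_n\in\mathcal{P}$ has $\mu_{l_n}\le\alpha'D_1n^{-\kappa}$. For $\alpha\in(\alpha',1)$, \eqref{dev} shows that $P(l_n\in\Mh)\to0$ along these $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\M^0=\{l:\mu_l\ge\gamma_n/2\}$. By \eqref{dev}, it contains $\Mh$ with probability $1-O(1/n)$. For a square integrable variable $U$, the vector $v=\E(XU)$ satisfies
\[
\|v\|_2^4=\{\E(v^{\T}XU)\}^2\le\lambda_{\max}(\Sigma_x)\|v\|_2^2\,\E U^2 .
\]
Apply this to $Y$ and to each entry of $Z$, whose second moments are bounded by the proof of Lemma \ref{lem1}. Since the operator norm is at most the Frobenius norm, (A4) yields
\[
\frac{\gamma_n^2}{4}|\M^0|\le\sum_l\mu_l^2\le\lambda_{\max}(\Sigma_x)\Bigl(\E Y^2+\max_{j,k}\E Z_{jk}^2\Bigr)=O(n^\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
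Apply Theorem \ref{thm1} and the inclusion $\Mh\subset\Mh^{block}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
We begin with the number of pixels. For any $l\in\M_2$, (A0) and (A1) give
\[
D_1(pq)^{1/2}n^{-\kappa}\le\|C_l^M\|_{op}=\Bigl\|\sum_{k\in\M_2}(\Sigma_x)_{lk}C_k\Bigr\|_{op}\le s_2\sigma_xb .
\]
Therefore
\begin{equation}\label{pixels}
pq=O(n^{2\kappa}).
\end{equation}

Let $G=(G_1,G_2)=n^{-1}\sum_i\epsilon_iW_i$, which has mean zero by (A0) and (B3). Consider the coordinates of $G_1$ in $\N\cup\M_2$ and the entries of $G_2$. There are $O(n)$ of them. By Lemma \ref{lem1}, with probability $1-O(1/n)$ they are all at most $t_n=\{2\log n/(cn)\}^{1/2}$ in absolute value. We work on this event. We take $C_0\ge1/\{c\sigma_0^2(2\kappa+\tau)\}$, so that \eqref{lam1} implies $t_n\le\lambda_1/2$.

Let $\M_1\subset\M\subset\N$ and $\Delta=\widehat\theta_{\M}-\theta$. The vectors $\beta$ and $\Delta_1''$ have disjoint supports. The matrices $B$ and $\Delta_2''$ have orthogonal row spaces and orthogonal column spaces. Hence $R(\theta+\Delta'')=R(\theta)+R(\Delta'')$. Comparing the objective at $\widehat\theta_{\M}$ and at $\theta\in\Theta(\M)$, and using the triangle inequality, we get
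\begin{equation}\label{basic}
\tfrac12Q(\Delta)\le\langle G,\Delta\rangle+R(\theta)-R(\theta+\Delta)
\le\langle G,\Delta\rangle+R(\Delta')-R(\Delta'').
\end{equation}
The vector $\Delta_1'$ has at most $s_1$ nonzero coordinates, and $\Delta_2'=(I-\Pi_1)\Delta_2+\Pi_1\Delta_2(I-\Pi_2)$ has rank at most $2r$. As $\Delta'$ is an orthogonal projection of $\Delta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
R(\Delta')\le\Lambda\|\Delta\|_2,\qquad \Lambda^2=s_1\lambda_1^2+2r\lambda_2^2 .
\end{equation}
Since $s_1\le|\N|$, the number $\Lambda^2$ is at most three times the maximum in \eqref{bound}.

\emph{Case (a).} The pair $\Delta$ has at most $|\N|+pq$ nonzero entries, and the matching entries of $G$ are at most $\lambda_1/2$ in absolute value. So \eqref{basic}, \eqref{cs} and the Cauchy--Schwarz inequality give
\[
\iota_a(\M)\|\Delta\|_2\le\lambda_1(|\N|+pq)^{1/2}+2\Lambda .
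\]
By \eqref{pixels}, $|\N|+pq=O(n^{2\kappa+\tau})$. This proves \eqref{bound} for large enough $C_0$.

\emph{Case (b).} By \eqref{model},
\begin{equation}\label{G2}
G_2=\sum_{l\in\M_2}G_{1,l}C_l+n^{-1}\sum_{i=1}^n\epsilon_iE_i .
\end{equation}
The first term has operator norm at most $s_2bt_n$, which is $o(wn^{-1/2})$ by (A7). Conditionally on $\epsilon\ne0$, the matrix $\sum_i\epsilon_iE_i/(C_U\|\epsilon\|_2)$ satisfies the hypothesis of Lemma \ref{lem2}, by (A8) and (B3). Also $\|\epsilon\|_2\le1.1\sigma_\epsilon n^{1/2}$ with probability $1-O(1/n)$, by Lemma \ref{lem1}. The second term therefore has operator norm at most $(11/6)C_U\sigma_\epsilon wn^{-1/2}$, except with probability $e^{-m/6}+O(1/n)$. This probability is $o(1/\log n)$ by (A7).

Outside this exceptional event, $\|G_2\|_{op}\le2C_U\sigma_\epsilon wn^{-1/2}\le\lambda_2/2$, and so $\langle G,\Delta\rangle\le R(\Delta)/2$. Now \eqref{basic} gives
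\[
0\le Q(\Delta)\le3R(\Delta')-R(\Delta'').
\]
Thus $\Delta$ lies in the cone in \eqref{iota}, and \eqref{cs} yields
\begin{equation}\label{sharp}
\|\Delta\|_2^2\le9(s_1\lambda_1^2+2r\lambda_2^2)\,\iota_b(\M)^{-2}.
\end{equation}
This proves \eqref{bound} whenever $C_0\ge27$.

None of the events used depends on $\M$, $\lambda_1$ or $\lambda_2$. The last assertion of the theorem therefore follows by taking $\N=\M^0$ and applying Theorem \ref{thm2}.
\end{proof}

\begin{rem}\label{rem1}
The printed threshold \eqref{lam2} allows $s_2$ to grow when the screened set is held fixed, and our proof covers this as well. Case (b) does not use the entrywise bound on $G_2$. For nonrandom $\N$, it therefore needs (B1) only for the first term of \eqref{G2}. Suppose instead that $n^{-1}\sum_iX_{il}^2=1$ for all $l$. Conditioning on the covariates and applying (A2), as in \citet{yu}, gives
\[
\max_{l\in\M_2}|G_{1,l}|\le\sigma_0\bigl[2n^{-1}(3\log s_2+\log\log n)\bigr]^{1/2}
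\]
with probability at least $1-2/(s_2^2\log n)$. Then $\|G_2\|_{op}\le\lambda_2/2$ under \eqref{lam2} with its last term multiplied by $C_U$. For such $\lambda_2$, and with no bound on $s_1+s_2$, \eqref{bound} holds with probability $1-O(1/\log n)$ for $\iota_b$, and hence also for $\iota_a\le\iota_b$.
\end{rem}

\section{Counterexamples}\label{examples}

In all three examples, $\kappa=\tau=1/8$, $b=5$ and $s=\lfloor\exp(n^{1/4})\rfloor$. The covariates are symmetric random signs, so they are normalized, and they are independent unless stated otherwise. We omit the subject index, and $e_j$ denotes a standard basis vector.

\begin{exa}[Theorem 1 fails without (B2)]\label{ex1}
Let $p=q=1$, and give $X_1$ and $X_2$ correlation $n^{-\kappa}/4$. With independent standard normal errors, set
\[
Z=X_2+E,\qquad Y=n^{-\kappa}X_1-4Z+\epsilon .
\]
Then $\M_1=\{1\}$ and $\M_2=\{2\}$, and (A0)--(A5) and (B1) hold with $D_1=1$. However, $\beta_1^M=0$ and $C_1^M=n^{-\kappa}/4$. By \eqref{dev}, $P(\M_1\subset\Mh)\to0$ for every $\alpha>1/4$.
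\end{exa}

\begin{exa}[Theorem 4 fails with the printed (A6)]\label{ex2}
Let $p=q=\lceil\log^2n\rceil$, $\beta=e_1$ and $B=C_2=e_1e_1^{\T}$, with $C_l=0$ for $l\ne2$. Put $E_{11}=0$, and let $\epsilon$ and the other entries of $E$ be independent standard normal variables. Then $\langle Z,B\rangle=X_2$. For small $D_1$ and $C_U=1$, every assumption in Section \ref{assume} other than (A6) is immediate. By \eqref{dev}, $P(\Mh=\{1,2\})\to1$.

To check (A6), let $\Delta$ satisfy its first constraint. Write $x$ and $y$ for the first two coordinates of $\Delta_1$, and $z$ for the $(1,1)$ entry of $\Delta_2$. Then $|y|\le3|x|$, and
\[
\E Q(\Delta)=\|\Delta\|_2^2-y^2-z^2+(y+z)^2,\qquad
y^2+z^2\le27x^2+2(y+z)^2 .
\]
These imply $\E Q(\Delta)\ge\|\Delta\|_2^2/28$. The absolute entries of $\Delta$ sum to at most $(4+p)\|\Delta\|_2$. By Lemma \ref{lem1}, with probability tending to one, all sample second moments of the coordinates of $W$ are within $n^{-1/4}$ of their means. On that event $|Q(\Delta)-\E Q(\Delta)|\le(4+p)^2n^{-1/4}\|\Delta\|_2^2$ for all such $\Delta$. So (A6) holds with $\iota=1/30$ for large $n$.

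Take equality in \eqref{lam1} and \eqref{lam2}. The right side of \eqref{bound} is then $O(n^{-5/8}\log n)$, and $\lambda_2\ge2\lambda_1$ for large $n$. The estimator $(\widehat\beta,\widehat B)$ has the same fitted values as $(\widehat\beta+e_2,\widehat B-B)$, so its penalty is no larger. Hence
\[
\lambda_2\bigl(1-\|\widehat B-B\|_*\bigr)\le\lambda_2\|\widehat B\|_*\le\lambda_1+\lambda_2\|\widehat B-B\|_* .
\]
This forces $\|\widehat B-B\|_*\ge1/4$, and so $\|\widehat B-B\|_F^2\ge1/(16p)$. Thus \eqref{bound} fails with probability tending to one, whatever the constants.
\end{exa}

\begin{exa}[Theorem 4 fails without (B3)]\label{ex3}
Modify Example \ref{ex2} so that all entries of $E$ are independent standard normal variables. Let $\epsilon=E_{22}+\epsilon'$, where $\epsilon'$ is a further independent standard normal variable. The same data satisfy \eqref{model} with $(B,\epsilon)$ and with $(B+e_2e_2^{\T},\epsilon')$. Now $\E Q(\Delta)\ge\|\Delta\|_2^2/3$ for every $\Delta$. As before, the printed $\iota$, $\iota_a(\Mh)$ and $\iota_b(\Mh)$ are all bounded away from zero with probability tending to one. Both descriptions satisfy the printed assumptions. With the smallest tuning parameters admissible for both, \eqref{bound} would place $\widehat B$ within $o(1)$ of two matrices at distance one.
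\end{exa}

\section{Discussion}\label{discuss}

With its implicit hypotheses made explicit, the theory of \citet{yu} follows from one scalar tail bound and the basic inequality \eqref{basic}. The cone-restricted version needs Lemma \ref{lem2} in addition. It gives the sharper bound \eqref{sharp}, in which the true sparsity $s_1$ replaces $n^{2\kappa+\tau}$.

Two questions remain. First, we do not know whether the factor $C_U$ can be removed from case (b) when it exceeds one, although case (a) shows that it is unnecessary under curvature on all of $\Theta(\M)$. Second, \eqref{pixels} shows that (A1) and (B1) confine the theory to images with fewer pixels than subjects, whereas the motivating data have $15{,}000$ pixels and $566$ subjects. A screening theory for that regime would need a different signal strength condition.

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{brt}
Bickel, P.~J., Y.~Ritov, and A.~B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

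\bibitem[Catoni and Giulini(2017)]{cg}
Catoni, O. and I.~Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

\bibitem[Fan and Lv(2008)]{fanlv}
Fan, J. and J.~Lv (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B} 70, 849--911.

\bibitem[Fan and Song(2010)]{fansong}
Fan, J. and R.~Song (2010). Sure independence screening in generalized linear models with NP-dimensionality. \emph{Annals of Statistics} 38, 3567--3604.

\bibitem[Kong et~al.(2020)]{kong}
Kong, D., B.~An, J.~Zhang, and H.~Zhu (2020). L2RM: Low-rank linear regression models for high-dimensional matrix responses. \emph{Journal of the American Statistical Association} 115, 403--424.

\bibitem[Lin et~al.(2024)]{lzz}
Lin, M., Z.~Zeng, and Y.~Zhang (2024). Multiple regression for matrix and vector predictors: Models, theory, algorithms, and beyond. arXiv:2410.19264.

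\bibitem[Liu et~al.(2025)]{lpc}
Liu, Z., S.~Power, and Y.~Chen (2025). A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347.

\bibitem[Negahban et~al.(2012)]{nrwy}
Negahban, S.~N., P.~Ravikumar, M.~J. Wainwright, and B.~Yu (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science} 27, 538--557.

\bibitem[Negahban and Wainwright(2011)]{nw}
Negahban, S. and M.~J. Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Annals of Statistics} 39, 1069--1097.

\bibitem[Recht et~al.(2010)]{rfp}
Recht, B., M.~Fazel, and P.~A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review} 52, 471--501.

\bibitem[Yu et~al.(2022)]{yu}
Yu, D., L.~Wang, D.~Kong, and H.~Zhu (2022). Mapping the genetic-imaging-clinical pathway with applications to Alzheimer's disease. \emph{Journal of the American Statistical Association} 117, 1656--1668. Theorems and assumptions are cited from the version with supplement, arXiv:2007.04558.

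\bibitem[Zhivotovskiy(2024)]{zh}
Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability} 29, 1--28.

\end{thebibliography}

\end{document}
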